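# Flipping a sign to bound Bayes error by discriminability: a short proof for Gaussian mixtures with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated measurements let an investigator judge the quality of data before choosing a prediction task. Discriminability summarizes them by the probability that a measurement is closer to a replicate of itself than to a measurement of another item. For a mixture of two Gaussians with common covariance, observed with independent additive Gaussian noise, Bridgeford et al. proved that a decreasing function of Euclidean discriminability bounds the Bayes error. We give a short proof of this theorem in the same setting. One change of sign removes the interaction between signal and noise, and Jensen's inequality then bounds the largest eigenvalue of the noise covariance. The resulting function is explicit and is the same for all noise covariances. It is informative when discriminability exceeds 3/4, which includes the whole range in which the original argument bounds the noise, and it tends to the noise-free Bayes error as discriminability tends to one.

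## 1 Introduction

Measurement error limits what can be learned from data. Spearman showed that it attenuates correlations between scalar quantities [1], and the intraclass correlation coefficient (`ICC`) measures the size of that effect. Connectomes and gene expression profiles have many coordinates, so they call for a multivariate link between reliability and prediction.

Bridgeford et al. [2] provide such a link through discriminability (`Discr`). Their main theorem (Theorem 1, stated formally as Theorem 2 in their Appendix C) concerns a two-class Gaussian mixture with additive Gaussian noise. It bounds the Bayes error by a decreasing function of `Discr`. The proof separates signal from noise by the triangle inequality. It then controls the signal by Markov's inequality and the noise by the Paley–Zygmund inequality, which requires two auxiliary moment constants and a threshold chosen to balance the two estimates. An inequality of Devijver and Kittler [3] converts the result into a bound on classification error. We know of no simpler earlier proof.

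The closest related work is by Wang et al. [4]. They express `Discr` exactly in terms of `ICC` for univariate Gaussian random effects. In the multivariate case they write it as a probability for an indefinite Gaussian quadratic form and study an approximation to that probability. For the Bayes error bound they refer to [2].

We keep the plan of [2], which is to bound the noise first and the error second, and we work with squared distances as in [4]. The simplification comes from one observation: **the difference between two items is symmetric, so the cross term between signal and noise can be averaged away.** This is the classical reflection argument behind Lévy's inequalities [5]. What remains is an inner product of two independent Gaussian vectors.

In the Gaussian setting of [2], we obtain the following:

1. A three-step proof of the theorem, using a union bound, Jensen's inequality, and the fact that added noise cannot help a classifier.
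2. An explicit bound that involves no parameter of the noise, so that one function serves all Gaussian measurement strategies for a given population.
3. Two complements, on which the proof does not depend. The first recovers the quantitative bound of [2] from our estimate. The second extends the informative range to all values of `Discr` above 1/2.

## 2 Methods

### 2.1 Population discriminability

Let $x_i^j\in\mathbb R^p$ be the $j$th measurement of item $i$. As in the theorem of [2], distances are Euclidean.

**Definition 1 (Discriminability [2]).** *The population* `Discr` *is*
$$D=\mathbb P\big(\|x_1^1-x_1^2\|<\|x_1^1-x_2^1\|\big).$$

### 2.2 Classification setting

Each item has a binary label $y_i$ and an unobserved feature vector $\theta_i$. Given the label, $\theta_i$ is Gaussian, with a covariance common to both classes. A measurement strategy returns $x_i^j=\theta_i+\epsilon_i^j$ with independent Gaussian errors. Strategies differ in the law of the errors, while the population, meaning the law of $(y_i,\theta_i)$, stays fixed. The Bayes error of a strategy is
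$$L^*=\inf_h\mathbb P\big(h(x_1^1)\ne y_1\big),$$
where $h$ ranges over measurable classifiers.

## 3 Results

### 3.1 Discriminability bounds the Bayes error

A value of `Discr` above 3/4 limits the noise variance in every direction at once. The data are then at least as useful as data with spherical noise of a known size.

**Theorem 1.** *For a two-class Gaussian mixture with common covariance and independent additive Gaussian noise, the Bayes error is at most a decreasing function of* `Discr` *that depends on the population alone. If the class means differ, the function is strictly decreasing, so the more discriminable of two strategies has the higher guaranteed accuracy.*

Appendix A gives the function and the complete proof.

### 3.2 The shorter argument recovers the original bound

The function in [2] depends on the shape of the noise covariance, that is, on the covariance up to a scalar factor. When that shape is supplied, our estimate gives a bound at least as small as theirs, throughout the range in which their argument bounds the noise (Appendix B). That range is always contained in $D>3/4$.

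## 4 Discussion

The original proof studies a difference of two norms, whose moments have no convenient form. A difference of squared norms factors as an inner product and is conditionally normal. Squaring also creates a cross term, but the sign flip cancels it. This is why the proof needs no fourth moment, auxiliary constant or threshold.

**Limitations** Like the theorem of [2], ours concerns population `Discr`, and it orders the bounds of two strategies without ordering their actual errors. Gaussianity of the noise is used in the second and third steps. The union bound leaves only the trivial estimate when $D\le 3/4$. Appendix C lowers this threshold to 1/2 by a slightly longer argument.

**Conclusion** In the Gaussian model, discriminability bounds the Bayes error because it bounds the largest eigenvalue of the noise covariance. The eigenvalue bound involves only `Discr` and the total variance of the items, whatever the dimension.

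## References

[1] C. Spearman. The proof and measurement of association between two things. *Am. J. Psychol.*, 15(1):72–101, 1904.

[2] E. W. Bridgeford, S. Wang, Z. Yang, Z. Wang, et al. Eliminating accidental deviations to minimize generalization error and maximize reliability: applications in connectomics and genomics. bioRxiv, doi:10.1101/802629. Theorem and equation numbers refer to the preprint with this title.

[3] P. A. Devijver and J. Kittler. *Pattern Recognition: A Statistical Approach*. Prentice Hall, 1982.

[4] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, and B. Caffo. Statistical analysis of data repeatability measures. arXiv:2005.11911, 2020.

[5] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*, Chapter 2. Springer, 1991.

[6] C. C. Craig. On the frequency function of $xy$. *Ann. Math. Statist.*, 7(1):1–15, 1936.

[7] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24(2):265–272, 1953.

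[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Chapter 3. Oxford University Press, 2013.

[9] N. L. Johnson, S. Kotz, and N. Balakrishnan. *Continuous Univariate Distributions*, Volume 2, second edition, Chapter 29. Wiley, 1995.

[10] A. F. Siegel. The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. *Biometrika*, 66(2):381–386, 1979.

## Appendix A. `Discr` Bounds the Bayes Error.

**Assumption 1 (Gaussian Mixture with Additive Gaussian Noise).** *The pairs $(y_i,\theta_i)$ are i.i.d., the errors $\epsilon_i^j$ are i.i.d. and independent of these pairs, and*
$$\mathbb P(y_i=k)=\pi_k>0\ \ (k=0,1),\qquad \theta_i\mid y_i\sim\mathcal N(\mu_{y_i},\Sigma_\theta),$$
$$\epsilon_i^j\sim\mathcal N(c,\Sigma_\epsilon),\qquad x_i^j=\theta_i+\epsilon_i^j .$$
*Either covariance matrix may be singular.*

Write $\Delta\mu=\mu_1-\mu_0$, and let
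$$\sigma^2=\operatorname{tr}\operatorname{Cov}(\theta_1)=\operatorname{tr}\Sigma_\theta+\pi_0\pi_1\|\Delta\mu\|^2$$
be the total variance of an item. For a covariance matrix $C$, let $\ell(C)$ be the Bayes error for predicting $y_1$ from $\theta_1$ plus independent $\mathcal N(0,C)$ noise. A constant shift does not affect the Bayes error, so $L^*=\ell(\Sigma_\epsilon)$. Always predicting the more probable class shows that $\ell(C)\le\min(\pi_0,\pi_1)$.

Let $\xi,\eta$ be independent standard normal variables with distribution function $\Phi$. Their product, whose law is classical [6], has distribution function
$$F(t)=\mathbb P(\xi\eta\le t)=\mathbb E\,\Phi(t/|\xi|).$$
The last expression shows that on $[0,\infty)$ the function $F$ is continuous, concave and strictly increasing, with $F(0)=1/2$ and limit $1$. We set $F^{-1}(1)=\infty$.

**Theorem 2.** *Under Assumption 1, define*
$$\lambda_*(d)=\frac{\sigma^2}{\sqrt3\,F^{-1}(2d-1)}\quad\text{for }\tfrac34<d\le1,\qquad
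\gamma(d)=\begin{cases}\ell\big(\lambda_*(d)I\big), & \tfrac34<d\le 1,\\[2pt] \min(\pi_0,\pi_1)+\tfrac34-d, & 0\le d\le\tfrac34.\end{cases}$$
*Then*
$$L^*\le\gamma(D).$$
*The function $\gamma$ does not depend on the law of the noise. It is nonincreasing, and it is strictly decreasing if $\Delta\mu\neq0$.*

The term $\frac34-d$ serves only to make the trivial part of the bound strictly decreasing.

*Proof of Theorem 2.*

**Step 1: flip a sign.** Put
$$\delta=\theta_1-\theta_2,\qquad A=\epsilon_1^1-\epsilon_1^2,\qquad B=\epsilon_1^1-\epsilon_2^1 .$$
The vector $\delta$ is independent of $(A,B)$ and has the same law as $-\delta$. Hence each of the events
$$\|A\|^2<\|B+\delta\|^2,\qquad \|A\|^2<\|B-\delta\|^2$$
has probability $D$. Both occur with probability at least $2D-1$, and then averaging gives $\|A\|^2<\|B\|^2+\|\delta\|^2$. With $U=A-B$ and $V=A+B$, we obtain
$$2D-1\le\mathbb P\big(\langle U,V\rangle<\|\delta\|^2\big).$$

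**Step 2: bound the noise.** Let $\lambda$ be the largest eigenvalue of $\Sigma_\epsilon$, with unit eigenvector $e$, and suppose $\lambda>0$. The vectors
$$U=\epsilon_2^1-\epsilon_1^2\sim\mathcal N(0,2\Sigma_\epsilon),\qquad V=2\epsilon_1^1-\epsilon_1^2-\epsilon_2^1\sim\mathcal N(0,6\Sigma_\epsilon)$$
are jointly Gaussian and uncorrelated, hence independent. Given $(U,\delta)$, the variable $\langle U,V\rangle$ is therefore centered normal with variance
$$6\,U^\top\Sigma_\epsilon U\ \ge\ 6\lambda\langle e,U\rangle^2=12\lambda^2\xi^2,$$
where $\xi=\langle e,U\rangle/\sqrt{2\lambda}$ is standard normal and independent of $\delta$. By Step 1, Jensen's inequality and $\mathbb E\|\delta\|^2=2\sigma^2$,
$$2D-1\ \le\ \mathbb E\,\Phi\Big(\frac{\|\delta\|^2}{\sqrt{12}\,\lambda|\xi|}\Big)=\mathbb E\,F\Big(\frac{\|\delta\|^2}{\sqrt{12}\,\lambda}\Big)\ \le\ F\Big(\frac{\sigma^2}{\sqrt3\,\lambda}\Big).$$
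In particular $D<1$. Inverting $F$ gives
$$\lambda\le\lambda_*(D)\qquad\text{whenever }D>\tfrac34, \tag{1}$$
and (1) also holds trivially when $\lambda=0$.

**Step 3: add noise.** If $C\preceq C'$, adding an independent $\mathcal N(0,C'-C)$ vector turns noise of covariance $C$ into noise of covariance $C'$. Every classifier for the noisier data is thus a randomized classifier for the cleaner data. Its error is an average of errors of ordinary classifiers, each at least $\ell(C)$. This standard comparison [7] gives
$$\ell(C)\le\ell(C')\qquad\text{whenever } C\preceq C'. \tag{2}$$
If $D>3/4$, then (1) says $\Sigma_\epsilon\preceq\lambda_*(D)I$, so $L^*=\ell(\Sigma_\epsilon)\le\gamma(D)$. If $D\le3/4$, then $L^*\le\min(\pi_0,\pi_1)\le\gamma(D)$. Since $\lambda_*$ is nonincreasing, (2) and $\ell\le\min(\pi_0,\pi_1)$ show that $\gamma$ is nonincreasing.

For strictness, let $\Delta\mu\ne0$ and $s>0$. The Bayes rule for two Gaussians with common covariance thresholds the linear discriminant, so
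$$\ell(sI)=\min_{t\in\mathbb R}\big\{\pi_0\Phi(-t)+\pi_1\Phi(t-M_s)\big\},\qquad M_s=\sqrt{\Delta\mu^\top(\Sigma_\theta+sI)^{-1}\Delta\mu}, \tag{3}$$
with the minimum at $t=M_s/2+\log(\pi_0/\pi_1)/M_s$. As $M_s$ strictly decreases in $s$, the error $\ell(sI)$ strictly increases, and (2) extends this to $s\geq 0$. Since $\lambda_*$ is now strictly decreasing, so is $\gamma$. ∎

Formula (3) makes $\gamma$ explicit. It also shows that $\gamma(d)\to\ell(0)$, the noise-free Bayes error, as $d\to1$, because then $s=\lambda_*(d)\to0$. If $\Delta\mu\neq 0$ lies in the range of $\Sigma_\theta$, then $M_s$ tends to the Mahalanobis distance between the noise-free classes on their common support. If $\Delta\mu$ lies outside that range, then $M_s\to\infty$ and $\ell(sI)\to0=\ell(0)$. If $\Delta\mu=0$, then $\ell$ is constant.

**Corollary 3.** *Let two strategies satisfy Assumption 1 for the same population, with arbitrary noise means and covariances, and with discriminabilities $D_1>D_2$. Their Bayes error bounds satisfy $\gamma(D_1)\le\gamma(D_2)$, strictly if $\Delta\mu\ne0$.*

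*Proof.* Theorem 2 assigns the same function $\gamma$ to both strategies. ∎

## Appendix B. Recovering the Original Quantitative Bound.

This appendix checks that (1) also yields the particular function constructed in [2]. Suppose that $\sigma>0$, that $\Sigma_\epsilon\ne0$ and that $\Sigma_\theta+\Sigma_\epsilon$ is invertible, so that this function is defined. Keep the notation of Appendix A, and put $Z=\|A\|-\|B\|$ and $\sigma_\epsilon^2=\operatorname{tr}\Sigma_\epsilon$.

The proof in [2] chooses $a,b>0$ with
$$a^2\sigma_\epsilon^2\le\mathbb EZ^2,\qquad b\le(\mathbb EZ^2)^2/\mathbb EZ^4,$$
and arrives at the bound $\gamma_0(d)=K(C_0(d))$, where
$$K(C)=\frac{2\pi_0\pi_1}{1+\pi_0\pi_1\Delta\mu^\top(\Sigma_\theta+C)^{-1}\Delta\mu},\qquad C_0(d)=\frac{2\sigma^2\,\Sigma_\epsilon}{a^2\sigma_\epsilon^2(1-r)^2},\qquad r=\Big(\frac{2-2d}{b}\Big)^{1/3}.$$
We read their $\sigma_\theta^2$ as the total variance $\sigma^2$, as their formula for $\mathbb E\|\theta_1-\theta_2\|^2$ requires. Their inequality (4) bounds the noise only when $r<1$, that is, when $d>1-b/2$.

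The function $\gamma_0$ uses the shape $S=\Sigma_\epsilon/\lambda$ of the noise. With the same information, (1) and (2) give
$$L^*\le\ell\big(\lambda_*(D)S\big)\qquad\text{for }D>\tfrac34 .$$

**Proposition 4.** *Under Assumption 1 and the conditions above, every $d\in(1-b/2,1]$ satisfies $d>3/4$ and $\ell(\lambda_*(d)S)\le\gamma_0(d)$.*

*Proof.* Given $\epsilon_1^1$, the variables $\|A\|$ and $\|B\|$ are i.i.d. Let $v$ and $m_4$ be their conditional variance and fourth central moment. Then
$$\mathbb EZ^2=2\,\mathbb Ev,\qquad \mathbb EZ^4=\mathbb E(2m_4+6v^2)\ge8\,\mathbb Ev^2\ge2(\mathbb EZ^2)^2 .$$
Hence $b\le1/2$ and $d>3/4$.

By the Gaussian Poincaré inequality [8], a $k$-Lipschitz function of a standard Gaussian vector has variance at most $k^2$. Given $\epsilon_1^1$, the norm $\|A\|$ is such a function with $k=\sqrt\lambda$. Thus $v\le\lambda$ and $a^2\sigma_\epsilon^2\le2\lambda$.

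For $d<1$, put $t=F^{-1}(2d-1)$. Then
$$\mathbb P(|\xi|>\sqrt t)^2\le\mathbb P(|\xi\eta|>t)=4(1-d)=2br^3\le r^2 .$$
The density of $|\xi|$ is at most one, so $1-\sqrt t\le r$. It follows that $\lambda_*(d)\le\sigma^2/(1-r)^2$, which is also true at $d=1$. Together with $a^2\sigma_\epsilon^2\le2\lambda$, this gives $\lambda_*(d)S\preceq C_0(d)$.

In our notation, the Devijver–Kittler inequality [3] states that $\ell(C)\le K(C)$ whenever $\Sigma_\theta+C$ is invertible. By (2),
$$\ell(\lambda_*(d)S)\le\ell(C_0(d))\le K(C_0(d))=\gamma_0(d).\qquad∎$$

## Appendix C. Extending the Bound to All `Discr` Above One Half.

Replacing the sign flip by a standard fact about noncentral chi-squared variables removes the loss in the union bound.

**Proposition 5.** *Under Assumption 1, let $\lambda>0$ be the largest eigenvalue of $\Sigma_\epsilon$, and put $\kappa=(2+\sqrt3)/6$. Then $D\le F(\kappa\sigma^2/\lambda)$. Consequently,*
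$$L^*\le\ell\Big(\frac{\kappa\sigma^2}{F^{-1}(D)}\,I\Big)\qquad\text{whenever }D>\tfrac12 .$$

*Proof.* The square of an $\mathcal N(m,1)$ variable has the law of $\chi^2_{1+2N}$, where $N$ is Poisson with mean $m^2/2$ [9]. It is therefore distributed as $\chi_1^2$ plus an independent nonnegative variable of mean $m^2$; see [10]. Now let $G$ be a centered Gaussian vector and $w$ a fixed vector. Apply this fact to each coordinate in an eigenbasis of the covariance of $G$, with coordinates of zero variance contributing constants. We find that $\|G+w\|^2$ has the law of $\|G\|^2+Y$, where $Y\ge0$ is independent of $G$ and $\mathbb EY=\|w\|^2$.

With the notation of Appendix A, $D=\mathbb P(\langle\delta+V,\delta-U\rangle>0)$. Set
$$P_\pm=(\delta+V)\pm\sqrt3(\delta-U),$$
so that $D=\mathbb P(\|P_-\|^2<\|P_+\|^2)$. Given $\delta$, the vectors $P_\pm$ are jointly Gaussian and uncorrelated, hence independent, with means $(1\pm\sqrt3)\delta$ and covariance $12\Sigma_\epsilon$.

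Apply the decomposition to both, conditionally on $\delta$, and discard the nonnegative term belonging to $P_-$. This gives
$$D\le\mathbb P\big(\langle G_--G_+,\,G_-+G_+\rangle<Y\big),$$
where $G_-,G_+,Y$ are independent, $G_\pm\sim\mathcal N(0,12\Sigma_\epsilon)$, $Y\ge0$ and $\mathbb EY=2(1+\sqrt3)^2\sigma^2$. The two vectors in the inner product are independent $\mathcal N(0,24\Sigma_\epsilon)$. The calculation of Step 2, with $24$ in place of $\sqrt{12}$ and $Y$ in place of $\|\delta\|^2$, yields
$$D\le F\Big(\frac{\mathbb EY}{24\lambda}\Big)=F\Big(\frac{\kappa\sigma^2}{\lambda}\Big).$$
Inverting $F$ and applying (2) gives the bound on $L^*$. ∎
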